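# Adaptive Performance Pay

Claude

*Autonomous unpublished manuscript*

## Learning a Pay Scale Is Polynomially Harder than Learning a Wage

**Abstract**

In the adaptive wage setting problem, a monopsonist observes the productivity of the workers it hires, yet its offers do not depend on productivity. We ask whether the $K^{2/3}$ regret rate survives when the firm posts a *pay scale*, a nondecreasing map from productivity to pay, and competes with the best such scale. It does not. Every policy suffers regret $\tilde\Omega(K^{5/7})$ on some iid population with adverse selection. We also find the minimax rate, up to logarithms, in two restricted settings. A profit maximiser confined to a wage grid with $B$ steps has regret $\tilde\Theta(B\sqrt K)$ for $K\ge B^6$. Pay bands of suitable widths produce every exponent between $2/3$ and $3/4$. For general pay scales our upper bound is $\tilde{\mathcal O}(K^{3/4})$, and the exact exponent remains open.

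**Key Words:** Adaptive Policy Design, Performance Pay, Monopsony, Asymmetric Feedback, Proper Learning

## 1 Introduction

The generalised monopolist problem (GMP) of [Gonzalez Perez, 2023] has a distinctive feedback structure. The firm never sees a reservation wage, but it sees the productivity of everyone who accepts its offer. Whatever the firm observes after hiring can be written into the offer, as piece rates and bonuses are in practice. This suggests a question: can a firm learn the best pay scale as quickly as the best flat wage?

There is some reason to expect that it can. The standard way to make a contextual problem hard is to give each context its own bandit problem. Under a monotone scale, two productivity classes can have their wages chosen independently only if the two wage ranges do not overlap. All the classes together then have about as many candidate wages as a single class, and the construction returns $K^{2/3}$ again.

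**Contribution to the Literature.** We show that the answer is no. Theorem 4 gives a lower bound of order $K^{5/7}/\log^{3/2}K$ for every welfare weight $\lambda<1$. It holds on populations where reservation wages increase stochastically with productivity. To our knowledge, the best earlier lower bound for this problem is the $K^{2/3}$ inherited from a single wage.

The source of the difficulty is that the level and the shape of pay cannot be learned separately. In our construction, the value of a pay level shows only after the firm has spent long enough there to fine-tune the scale. Monotonicity makes it expensive to examine several levels at once.

The same construction is tight up to logarithms on wage grids (Corollary 6) and for pay bands (Proposition 7). The accompanying upper bounds use standard tools. We do not close the gap between $5/7$ and $3/4$ for general scales.

**Paper Structure.** Section 2 sets up the model and Section 3 discusses earlier work. Section 4 collects basic facts about pay scales. Section 5 gives the algorithm and the bounds, Section 6 treats pay bands, and Section 7 concludes. The longer proofs are in the Appendix.

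## 2 Set-Up, Notation and Regret

**Set-Up.** Worker $i\in\{1,\dots,K\}$ knows his productivity $u_i\in[0,1]$ and his reservation wage $v_i\in[0,1]$. Fix $\lambda\in[0,1)$. As in the GMP, offering pay $x$ to a worker $(u,v)$ yields welfare

$$s(x;u,v)=\mathbb 1(x\ge v)\,\big(u-x+\lambda(x-v)\big).$$

The case $\lambda=0$ is profit maximisation.

A *pay scale* is a nondecreasing map $w:[0,1]\to[0,1]$. Let $\mathcal W$ be the set of pay scales and $\mathcal W_{\rm flat}$ the set of constant ones. Let $\mathcal W_B$ contain the scales whose values are *grid wages* $0,1/B,\dots,1$.

**Timeline.** In period $i$ the firm posts $w_i\in\mathcal W$. The worker accepts if $w_i(u_i)\ge v_i$, in which case the firm observes $u_i$. Otherwise it observes only the refusal. A policy $\pi$ chooses $w_i$ using past feedback, private randomness, and the values of $K$ and $\lambda$.

**Regret.** Except in Observation 2, workers are drawn iid from an unknown distribution $F$. Write $W_F(w)=\mathbb E_F[s(w(U);U,V)]$. The regret against a class $\mathcal C\subseteq\mathcal W$ is

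$$\mathcal R_K(\pi,F;\mathcal C)=K\sup_{w\in\mathcal C}W_F(w)-\mathbb E\sum_{i=1}^K W_F(w_i).$$

The minimax regret $\mathcal R_K^*(\mathcal C)$ is $\inf_\pi\sup_F\mathcal R_K(\pi,F;\mathcal C)$, where $\pi$ ranges over policies that post only scales in $\mathcal C$.

We say that $F$ has *adverse selection* if, for every $x$, the probability $\mathbb P(V\le x\mid U=u)$ is nonincreasing in $u$ on the support of $U$. The letter $C$ denotes positive absolute constants which may change between statements.

## 3 Literature Review

When productivity is constant, a pay scale is just a wage. The problem then becomes the pricing problem of [Kleinberg and Leighton, 2003] for $\lambda=0$, and the welfare problem of [Cesa-Bianchi et al., 2025] for $\lambda>0$. Both have rate $K^{2/3}$. [Gonzalez Perez, 2023] adds unknown productivity under asymmetric feedback and states the same rate.

That upper bound needs a regularity condition if the firm must post flat wages. At $\lambda=0$ the GMP is the first-price auction with bandit feedback of [Cesa-Bianchi et al., 2024], whose Theorem 1 gives linear regret over general iid distributions. Capping pay at productivity removes this obstacle, so we derive the $K^{2/3}$ baseline directly in Theorem 3.

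A pay scale is a policy in a contextual bandit problem. For Lipschitz policies with a one-dimensional context and action, [Cesa-Bianchi et al., 2017] prove a $K^{3/4}$ upper bound and note the lack of a matching lower bound. Their learner may use any map from contexts to actions. Ours is *proper*: it must commit to a member of the class before the context is drawn. Our lower bounds use this restriction and make no claim about their model.

Lower bounds for bandits with expert advice, such as [Seldin and Lugosi, 2016], use policy classes with independent choices across contexts. The preprint [arXiv:2612.44162] shows that proper learners cannot attain first-order regret bounds on a specially built class. Online contract design under hidden effort is studied by [Ho et al., 2016], [Zhu et al., 2023] and [Ai et al., 2026]. There the agent responds to the whole contract, while our worker responds to one payment.

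Our construction borrows two ideas. The first is to perturb a population for which many wages are equally good [Kleinberg and Leighton, 2003]. The second is to hide an average of absolute values behind priors with matching moments [Lepski et al., 1999] [Cai and Low, 2011]. We add a population that charges a monotone scale for every pay level it examines, and an argument that turns this charge into regret.

## 4 Offline and Online Performance Pay

### 4.1 Monotone and Capped Scales

Monotonicity is the usual protection against manipulated output (see [Innes, 1990]). If a worker can deliver less than $u$ at no cost, he claims the best payment on offer for any output up to $u$. Pay is then nondecreasing in productivity whatever the firm announces. The constraint therefore binds the firm's experiments as well as its final choice.

The firm also loses almost nothing by never paying more than a worker produces.

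**Lemma 1.** *Rounding and Capping.* Fix $u,v,y\in[0,1]$ and write $s(\cdot)=s(\cdot\,;u,v)$. Every $x\in[0,u]$ has $0\le s(x)\le1$. If $x\le u$ is a grid wage, and either $x\ge y$ or $x=\lfloor Bu\rfloor/B$, then

$$s(y)-s(x)\le (x-y)_+ +1/B .$$

The term $1/B$ can be dropped if $\lambda=0$ and $y$ is a grid wage.

*Proof:* A hire yields at most $u-v$, and yields at least zero if pay is at most $u$. This gives the first claim, and the second when $v>y$. If $v\le\min(x,y)$, the difference is $(1-\lambda)(x-y)$. If $x<v\le y$, then $x=\lfloor Bu\rfloor/B$, so $s(y)\le u-v<1/B$. In that case a grid wage $y$ exceeds $u$, so $s(y)<0$ when $\lambda=0$. $\square$

### 4.2 Stochastic and Adversarial Environments

The iid assumption cannot be dropped. The following is the usual threshold argument [Littlestone, 1988], which [Han et al., 2020] use for monotone bidding policies.

**Observation 2.** For every policy there is a fixed sequence of workers on which its expected welfare is at least $(1-\lambda)K/8$ below that of the best pay scale in hindsight.

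*Proof:* Start from the interval $[3/4,1]$. Let $u_i$ be the midpoint of the current interval and draw $v_i$ uniformly from $\{0,1/2\}$. Keep the upper half if $v_i=0$, and the lower half otherwise. Then a scale with one step pays every worker exactly $v_i$, and earns $u_i-1/4$ in conditional expectation. Any offer made without knowing $v_i$ earns at most $\max\{u_i/2,\ u_i-1/2+\lambda/4\}$. The difference is at least $(1-\lambda)/8$. Averaging over the draws gives the claim. $\square$

## 5 Bounds on Adaptive Performance Pay

### 5.1 An Algorithm for Pay Scales

Call $f\in\mathcal W_B$ *capped* if $f(u)\le u$ for all $u$. An *exploration list* consists of $B+1$ capped scales such that, for each $u$, every grid wage $x\le u$ is offered at $u$ by some scale in the list. The standard list is

$$e_b(u)=\min\{b,\lfloor Bu\rfloor\}/B,\qquad b=0,\dots,B.$$

Algorithm 1 is Exp4 [Auer et al., 2002] with the surplus estimate of [Cesa-Bianchi et al., 2025]. It never needs the productivity of a worker who refuses.

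---

**Algorithm 1** Tempered Exp4 for Pay Scales

**Input** a finite set $\mathcal F\subseteq\mathcal W_B$ of at least two capped scales, and an exploration list.

**Set** $\eta=\sqrt{\log|\mathcal F|/(3(B+1)K)}$ and $\gamma=\min\{1,\eta(B+1)\}$.

**For** each period $i$:

1. Set $q_i(f)\propto\exp\big(\eta\sum_{j<i}\hat S_j(f)\big)$ for $f\in\mathcal F$.
2. With probability $1-\gamma$ post $w_i\sim q_i$. Otherwise post a uniform draw from the list.
3. If the worker refuses, set $\hat S_i\equiv0$.
4. If he accepts, let $x_i=w_i(u_i)$. Let $p_i(x)$ be the probability that step 2 draws a scale paying $x$ at $u_i$. Set
$$\hat S_i(f)=\frac{(u_i-x_i)\,\mathbb 1(f(u_i)=x_i)+\frac\lambda B\,\mathbb 1(f(u_i)>x_i)}{p_i(x_i)} .$$

---

### 5.2 Upper Bounds on the Algorithm

**Theorem 3.** *Stochastic Upper Bounds.* For each of the following bounds there is a policy, based on Algorithm 1, which attains it for every $F$ and $K\ge2$.

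(a) $\mathcal R_K(\pi,F;\mathcal W_{\rm flat})\le CK^{2/3}\log^{1/3}K$.

(b) $\mathcal R_K(\pi,F;\mathcal W)\le CK^{3/4}\log^{1/4}K$.

(c) If $\lambda=0$, then $\mathcal R_K(\pi,F;\mathcal W_B)\le CB\sqrt{K\log K}$, and $\pi$ posts only scales in $\mathcal W_B$.

The proof is in Appendix 8.1.

### 5.3 Lower Bounds on the Problem

**Theorem 4.** *Stochastic Lower Bound for Pay Scales.* There are absolute constants $C,K_0>0$ with the following property. For every $\lambda\in[0,1)$, every $K\ge K_0$ and every policy $\pi$, some finitely supported $F$ with adverse selection satisfies

$$\mathcal R_K(\pi,F;\mathcal W)\ \ge\ C(1-\lambda)\,\frac{K^{5/7}}{\log^{3/2}K}.$$

This remains true if the firm knows the distribution of $U$, observes $u_i$ after refusals, and is compared only with 1-Lipschitz pay scales.

**Theorem 5.** *Stochastic Lower Bound on a Wage Grid.* There are absolute constants $C,B_0>0$ with the following property. For every $\lambda\in[0,1)$, $B\ge B_0$, $K\ge B^6$ and every policy $\pi$, some $F$ with adverse selection satisfies

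$$\mathcal R_K(\pi,F;\mathcal W_B)\ \ge\ C(1-\lambda)\,\frac{B\sqrt K}{\log^{3/2}B}.$$

**Intuition.** Appendix 8.2 proves both theorems with one construction. There are $n$ productivity classes, and the good scales lie along $M$ parallel rising *ladders*. On each ladder, every class has two adjacent wages whose welfare differs by a hidden amount of order $\epsilon$. One ladder has slightly larger differences, so it is worth more once it has been tuned.

Because moments are matched, this ladder looks like the others until some class has been observed on it about $\epsilon^{-2}$ times. That takes about $n/\epsilon^2$ periods.

The firm would like to test all ladders together, assigning a few classes to each. But a monotone scale can reach a lower ladder only by staying flat while the ladders rise. It then crosses a valley of depth about $1/M$, over a fraction of about $1/M$ of the workers. Two extreme classes shift half of this cost onto upward moves. Each additional ladder therefore costs about $M^{-2}$ per period.

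With $\epsilon\approx1/n\approx M^{-2}$, testing ladders together saves no regret. The search takes $Mn/\epsilon^2\approx M^7$ periods and costs about $M^5$, which gives the exponent $5/7$.

**Corollary 6.** *Optimality on a Wage Grid.* If $\lambda=0$, $B\ge B_0$ and $K\ge B^6$, then $\mathcal R^*_K(\mathcal W_B)=\tilde\Theta(B\sqrt K)$. *Proof:* Combine Theorem 3(c) and Theorem 5. $\square$

A flat wage on the same grid can be learned with regret $\tilde{\mathcal O}(\sqrt{BK})$, by equation (1) below.

## 6 Economic Modelling and Policy Implications

[Gonzalez Perez, 2023] studies how a minimum wage affects learning. The corresponding restriction on performance pay is a *pay band*: an agreement fixes the piece rate, the firm chooses base pay, and individual pay may depart from the resulting line by a limited amount.

**Problem Characterisation.** For base pay $x\in[-1/2,1/2]$, let $\ell_x(u)=\min\{u,(x+u/2)_+\}$. Negative base pay represents a quota. The scales allowed by a band of width $\theta$ are

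$$\mathcal P_\theta=\{w\in\mathcal W:\ \ell_x-\theta\le w\le\ell_x\ \text{ for some }x\}.$$

**Proposition 7.** *Minimax Regret of Pay Bands.* There are absolute constants $C,C',K_0>0$ such that, for $K\ge K_0$ and $K^{-1/3}\le\theta\le K^{-1/4}$,

$$C(1-\lambda)\frac{\theta K}{\log^{3/2}K}\ \le\ \mathcal R^*_K(\mathcal P_\theta)\ \le\ C'\theta K\sqrt{\log K}.$$

The proof is in Appendix 8.3. As $\theta$ varies, the minimax exponent takes every value in $[2/3,3/4]$.

The policy behind the upper bound uses the band only to round wages, and learns nothing but base pay. Up to logarithms, a firm in this range therefore cannot improve its worst-case regret by using its discretion.

## 7 Conclusion

Asymmetric feedback lets a firm pay for performance, but the best pay scale cannot be learned at the rate of the best wage. The loss is polynomial in the horizon, and it occurs under iid sampling and adverse selection. We have determined its size on coarse wage grids and for narrow pay bands. For general scales we have only placed the exponent in $[5/7,3/4]$, and we do not claim that either endpoint is its value.

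## 8 Appendix

### 8.1 Proof of the Upper Bounds

**A finite class.** We first show that, over at most $K$ periods, the regret of Algorithm 1 against $\mathcal F$ is at most

$$5\sqrt{BK\log|\mathcal F|}+2\lambda K/B. \tag{1}$$

If $\eta(B+1)>1/2$, then (1) exceeds $K$, and it holds because capped scales have welfare in $[0,1]$. So assume $\gamma=\eta(B+1)\le1/2$.

Condition on the past and on $(u_i,v_i)$. Every grid wage $x\le u_i$ has $p_i(x)\ge\gamma/(B+1)=\eta$. Hence $0\le\eta\hat S_i\le1$, and

$$\mathbb E\,\hat S_i(f)=\mathbb 1(f(u_i)\ge v_i)(u_i-f(u_i))+\lambda\big(f(u_i)-\lceil Bv_i\rceil/B\big)_+ .$$

This lies between $s(f(u_i);u_i,v_i)-\lambda/B$ and $s(f(u_i);u_i,v_i)$. Since $p_i(x)\ge\frac12 q_i\{f:f(u_i)=x\}$, we also have

$$\mathbb E\sum_f q_i(f)\hat S_i(f)^2\le\sum_{x\le u_i}\frac{q_i\{f:f(u_i)=x\}+\lambda^2B^{-2}\mathbb 1(x<1)}{p_i(x)}\le 2(B+1)+\frac{\lambda^2}{B\eta}.$$

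The exponential weights inequality, which uses $e^z\le1+z+z^2$ for $z\le1$, gives for each $f^*\in\mathcal F$

$$\sum_i\hat S_i(f^*)-\sum_{i,f}q_i(f)\hat S_i(f)\le\frac{\log|\mathcal F|}\eta+\eta\sum_{i,f}q_i(f)\hat S_i(f)^2 .$$

Exploration costs at most $\gamma$ per period. Taking expectations, the regret is at most $\log|\mathcal F|/\eta+3\eta(B+1)K+2\lambda K/B$. This proves (1).

**Part (a).** Use the standard list, and let $\mathcal F$ be that list. By Lemma 1, $e_{\lceil By\rceil}$ loses at most $2/B$ per period against the flat wage $y$. Take $B=\lceil(K/\log K)^{1/3}\rceil$.

**Parts (b) and (c).** Offer the wage 1 in the first $m=\lceil\sqrt K\rceil$ periods. This reveals $u_1,\dots,u_m$ and costs at most $2m$. Let $u^+$ be the smallest of $u_1,\dots,u_m,1$ that is at least $u$. Run Algorithm 1 with the standard list and the class of all scales

$$f_w(u)=\min\{\lceil Bw(u^+)\rceil,\lfloor Bu\rfloor\}/B,\qquad w\in\mathcal W .$$

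Each is determined by $B$ thresholds with at most $m+2$ possible positions, so $|\mathcal F|\le(m+2)^B$.

Fix $w$ and a fresh draw $U$. For each of the $m+1$ draws, consider the rise of $w$ from that draw to the nearest other draw weakly above it, or to the point 1 if there is none. These rises sum to at most 1. By exchangeability, $\mathbb E[w(U^+)-w(U)]\le1/(m+1)$. Lemma 1 and (1) now bound the regret by

$$2m+\frac K{m+1}+5B\sqrt{K\log(m+2)}+\frac{4K}B .$$

Taking $B=\lceil(K/\log K)^{1/4}\rceil$ gives (b). If $\lambda=0$ and $w\in\mathcal W_B$, the last term is absent, which gives (c). $\square$

### 8.2 Proof of the Lower Bounds

**Parameters.** Let $0<h\le h_0$, where $h_0$ is a small absolute constant, and put $n=\lfloor1/(16h)\rfloor$. Let $M$ be an integer with $32\le M\le\min\{n/3,K\}$. Let $L$ be the least even integer with $2^L\ge8n$. Set

$$D=\lfloor n/M\rfloor,\qquad p=\frac1{n+2D},\qquad\kappa=\frac{1-\lambda}{48},$$

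$$\epsilon=C_0(1-\lambda)\min\Big\{h,\ \frac1{M^2},\ \sqrt{\frac M{hK}}\Big\},\qquad N=\Big\lfloor\frac1{176\epsilon^2}\Big\rfloor. \tag{2}$$

We have $D\ge\max\{3,n/(2M)\}$, $\frac12\le np\le1$ and $hn\ge\frac1{32}$. In particular $hpD^2\ge1/(256M^2)$. A small enough absolute constant $C_0$ therefore ensures

$$\epsilon\le\kappa h,\qquad \kappa hpD^2\ge96\epsilon,\qquad N\ge\max\Big\{L,\frac{96K}{Mn}\Big\}. \tag{3}$$

We show that every policy has regret at least

$$\frac{\epsilon K}{16L^{3/2}} \tag{4}$$

on some population with adverse selection.

**The base population.** There are classes $c=0,\dots,n+1$, with productivities

$$z_0=\tfrac34,\qquad z_c=\tfrac{13}{16}+2ch\quad(1\le c\le n),\qquad z_{n+1}=1.$$

Classes $0$ and $n+1$ have probability $Dp$ each, and the others have probability $p$ each.

Reservation wages lie in $\{0,h,\dots,2nh\}\cup\{1\}$. We refer to the wage $ah$ as *level* $a$, for $0\le a\le 2n$. Note that $ah\le1/8$, so $z_c-ah\in[5/8,1]$. If $G_c(a)=\mathbb P(V\le ah\mid U=z_c)$, the expected welfare from class $c$ at level $a$ is

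$$(z_c-ah)G_c(a)+\lambda h\sum_{a'<a}G_c(a'). \tag{5}$$

For $0\le j<M$, *ladder* $j$ is the set $\Lambda_j=\{jD,jD+1\}$. Define two functions on the integers by

$$d(y)=\min\Big\{D,\ \operatorname{dist}\Big(y,\bigcup_j\Lambda_j\Big)\Big\},\qquad\Phi(0)=0,\qquad\Phi(y)-\Phi(y-1)=d(y).$$

Define $G_c(a)$ recursively in $a$ by setting (5) equal to the target $T_c(a)$, where

$$T_c(a)=\tfrac38-\kappa h\,d(a-c)\quad(1\le c\le n),$$

$$T_0(a)=\tfrac38+\frac{\kappa h\,\Phi(a-1)}{2D},\qquad T_{n+1}(a)=\tfrac38-\frac{\kappa h\,\Phi(a-n)}{2D}.$$

All targets satisfy $|T_c(a)-\frac38|\le\kappa/16$ and $|T_c(a)-T_c(a-1)|\le\kappa h$.

**Validity and adverse selection.** Since $T_c\in[\frac13,\frac5{12}]$, induction on $a$ gives

$$\tfrac14=\tfrac13-\tfrac18\cdot\tfrac23\ \le\ G_c(a)\ \le\ \tfrac85\cdot\tfrac5{12}=\tfrac23 .$$

Differencing (5) in $a$ gives

$$(z_c-ah)\big(G_c(a)-G_c(a-1)\big)=T_c(a)-T_c(a-1)+(1-\lambda)hG_c(a-1)\ge11\kappa h. \tag{6}$$

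So $G_c$ is a distribution function, with the remaining mass placed at $V=1$.

Now fix $c\le n$, and write $\Delta=z_{c+1}-z_c$ and $\Gamma=G_c-G_{c+1}$. We have $\Delta=2h$ for $1\le c<n$, and $\Delta\ge1/16$ for $c\in\{0,n\}$. In both cases $|T_c-T_{c+1}|\le\Delta/24$. Differencing (5) in $c$ gives

$$(z_c-ah)\Gamma(a)+\lambda h\sum_{a'<a}\Gamma(a')=\Delta G_{c+1}(a)+T_c(a)-T_{c+1}(a)\in\Big[\frac{5\Delta}{24},\frac{17\Delta}{24}\Big].$$

By induction on $a$, $\Gamma(a)\le\frac85\cdot\frac{17}{24}\Delta=\frac{17}{15}\Delta$, and

$$\Gamma(a)\ge\Big(\frac5{24}-\frac18\cdot\frac{17}{15}\Big)\Delta=\frac\Delta{15}\ge\frac{2h}{15}. \tag{7}$$

**Hidden perturbations.** A *cell* is a pair $(c,j)$ with $1\le c\le n$ and $0\le j<M$. Each cell has a parameter $\xi_{cj}\in[-1,1]$. For this cell put

$$a=c+jD,\qquad\alpha=z_c-ah,\qquad\beta=\alpha-(1+\lambda)h .$$

Then $1\le a<a+1<2n$, $\beta>0$ and $\alpha+\beta\ge1$. Add $2\epsilon\xi_{cj}/(\alpha+\beta)$ to $G_c(a)$, and subtract the same amount from $G_c(a+1)$.

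No entry of $G$ moves by more than $2\epsilon\le2\kappa h$. By (6) and (7), the result is a distribution $F_\xi$ with adverse selection.

Let $\rho_{cj}=(\alpha-\beta)/(\alpha+\beta)\in[0,1]$. By (5), the welfare of class $c$ changes by $(1+\rho_{cj})\epsilon\xi_{cj}$ at level $a$, and by $-(1-\rho_{cj})\epsilon\xi_{cj}$ at level $a+1$. It does not change at any other level, because the two perturbations cancel in the sum. The better of the two levels therefore gains $\epsilon(|\xi_{cj}|+\rho_{cj}\xi_{cj})\in[0,2\epsilon]$. Define

$$Z_j=\frac1n\sum_{c=1}^n\big(|\xi_{cj}|+\rho_{cj}\xi_{cj}\big),\qquad W_j=\tfrac38+\epsilon np\,Z_j .$$

**The cost of touching several ladders.** Given a pay scale $w$, let $a_c=\min\{2n,\lfloor w(z_c)/h\rfloor\}$. These levels are nondecreasing in $c$. Put $y_c=a_c-c$ for $1\le c\le n$. We say that $w$ *touches* ladder $j$ if $y_c\in\Lambda_j$ for some $c$.

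**Lemma 8.** Under $F_\xi$ the following hold.

(i) Each value $W_j$ is attained by a scale with values in $h\mathbb Z$, and also by a 1-Lipschitz scale.

(ii) A scale that touches no ladder other than $j$ has welfare at most $W_j$.

(iii) A scale that touches $k\ge2$ ladders has welfare at most $\frac38-k\epsilon$.

*Proof:* Lowering $w(z_c)$ to $a_ch$ cannot reduce welfare. The same workers are hired for less, except possibly those with $V=1$, who contribute $z_c-1\le0$. Before the perturbations, the welfare of the levels $(a_c)$ is $\frac38-\kappa hpQ$, where

$$Q=\sum_{c=1}^nd(y_c)+\tfrac12\big(\Phi(a_{n+1}-n)-\Phi(a_0-1)\big)\ \ge\ \sum_{c=1}^nd(y_c)+\tfrac12\big(\Phi(y_n)-\Phi(y_1)\big).$$

The inequality holds because $\Phi$ is nondecreasing, $a_0\le a_1$ and $a_{n+1}\ge a_n$.

Monotonicity of $w$ gives $y_{c+1}\ge y_c-1$, so $(\Phi(y_c)-\Phi(y_{c+1}))_+\le d(y_c)$. Using $(-t)_++t/2=|t|/2$, we obtain

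$$Q\ \ge\ \tfrac12\sum_{c=1}^{n-1}\big|\Phi(y_{c+1})-\Phi(y_c)\big|\ \ge\ 0. \tag{8}$$

This proves (ii), since the perturbations on ladder $j$ add at most $\epsilon npZ_j$.

The function $\Phi$ is constant on each ladder. Between consecutive ladders it rises by

$$\sum_{r=1}^{D-2}\min\{r,D-1-r\}\ \ge\ \frac{D(D-2)}4\ \ge\ \frac{D^2}{12}.$$

If $k$ ladders are touched, (8) gives $Q\ge(k-1)D^2/24$. By (3), the base welfare is then at most $\frac38-4(k-1)\epsilon$. The perturbations add at most $2\epsilon$, and $2-4(k-1)\le-k$ for $k\ge2$. This proves (iii).

For (i), choose the better level in each cell $(c,j)$, and set $a_0=a_1$ and $a_{n+1}=a_n$. Then $Q=0$ and $a_{c+1}-a_c\in\{0,1,2\}$. Extend the wages $a_ch$ to $[0,1]$ either as a step function, or by linear interpolation with a constant value below $z_0$. The second extension is 1-Lipschitz because $z_{c+1}-z_c\ge2h$. $\square$

In particular, the optimal welfare is $\max_jW_j\ge\frac38$. It is the same for $\mathcal W$, for 1-Lipschitz scales, and for $\mathcal W_B$ when $h=1/B$.

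**Two priors.** Let $\sigma_1,\dots,\sigma_L$ be independent uniform signs and $\xi=\frac1L\sum_r\sigma_r$. Consider the two laws of $\xi$ conditional on $\prod_r\sigma_r=1$ and on $\prod_r\sigma_r=-1$. Under either condition, any $L-1$ of the signs are independent and uniform. So both laws have mean zero, and their moments of order below $L$ agree.

Their values of $\mathbb E|\xi|$ differ by

$$\frac2L\,2^{-L}\Big|\sum_{r=0}^L(-1)^r\binom Lr|L-2r|\Big|=\frac2L\,2^{-(L-2)}\binom{L-2}{L/2-1}\ \ge\ L^{-3/2}=:\delta .$$

The equality holds because the sum is an $L$th finite difference, and the second forward difference of $r\mapsto|L-2r|$ is $4$ at $r=L/2-1$ and zero elsewhere. The inequality uses $\binom{2m}m4^{-m}\ge1/(2\sqrt m)$. Call the law with the larger value $\nu_1$, and the other $\nu_0$.

**Lemma 9.** Fix a cell, draw its parameter from $\nu_0$ or $\nu_1$, and observe $N$ conditionally independent acceptance decisions at each of its two levels. The two resulting laws on $\{0,1\}^{2N}$ are within total variation distance $2^{-L}$.

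*Proof:* Take the unperturbed law as reference measure. Given $\xi$, the likelihood ratio is $\prod_{r=1}^{2N}(1+\xi\psi_r)$, where

$$\psi_r=\pm\frac{2\epsilon}{\alpha+\beta}\cdot\frac{Y_r-G}{G(1-G)} .$$

Here $Y_r$ is the $r$th decision and $G\in[\frac14,\frac23]$ is its unperturbed mean. Under the reference measure the $\psi_r$ are independent and centred, with $\mathbb E\psi_r^2\le22\epsilon^2$.

Expand the product and average over $\xi$. In the difference between the two mixtures, all terms of degree below $L$ cancel. The remaining terms are orthogonal and have coefficients of size at most 2. Since $44N\epsilon^2\le1/4$, the squared $L^2$ norm of the difference is at most

$$4\sum_{r\ge L}\binom{2N}r(22\epsilon^2)^r\le4\sum_{r\ge L}\frac{4^{-r}}{r!}\le4\cdot4^{-L}.$$

Total variation is at most half of the $L^2$ norm. $\square$

**Choosing a neglected ladder.** Fix a policy. After each period, reveal to the firm the worker's class $c$ and the bit $\mathbb 1(V\le a_ch)$. The original feedback is a function of this information and the posted scale, so this can only help the firm.

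We generate the bits from stacks, as in [Lattimore and Szepesvári, 2020, Section 4.6]. Given $\xi$, each pair of a class and a level has its own iid sequence of bits. The next bit is read whenever that class arrives and faces that level.

Under $\mathbb P_\varnothing$, all cell parameters are independent with law $\nu_0$. Under $\mathbb P_j$, those on ladder $j$ have law $\nu_1$ instead.

Let $k_i$ be the number of ladders touched by $w_i$, and define

$$\tau=\min\Big\{t:\sum_{i\le t}\max\{1,k_i\}\ge K\Big\}\le K,\qquad H_j=\#\{i\le\tau:\ w_i\text{ touches ladder }j\}.$$

Then $\sum_jH_j\le K+M\le2K$. Fix $j$ with $\mathbb E_\varnothing H_j\le2K/M$. By Markov's inequality, $\mathbb P_\varnothing(H_j>16K/M)\le1/8$.

Consider the first $\lfloor16K/M\rfloor$ periods in which ladder $j$ is touched, or all such periods if there are fewer. The scale is posted before the class is drawn. So the number of arrivals of a given class $c\in\{1,\dots,n\}$ in these periods is stochastically dominated by a binomial variable with mean at most $16K/(Mn)\le N/6$. It exceeds $N$ with probability at most $(e/6)^N\le2^{-L}\le1/(8n)$.

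Let $E$ be the event that $H_j\le16K/M$ and that, up to time $\tau$, no stack of ladder $j$ is read more than $N$ times. A stack of cell $(c,j)$ is read only when ladder $j$ is touched and class $c$ arrives. A union bound therefore gives $\mathbb P_\varnothing(E)\ge3/4$.

The event $E$ is determined by the firm's randomness, the sequence of classes, the stacks outside ladder $j$, and the first $N$ bits of each stack on ladder $j$. Cells are independent. By Lemma 9, the laws of this collection under $\mathbb P_\varnothing$ and $\mathbb P_j$ are within total variation distance $n2^{-L}\le1/8$. Hence

$$\mathbb P_j(E)\ge5/8 .$$

**Wrapping-up.** Under $\mathbb P_j$, we have $\mathbb EZ_j-\mathbb EZ_{j'}\ge\delta$ for every $j'\ne j$, because both priors have mean zero. Let $E'$ be the event that all of $Z_0,\dots,Z_{M-1}$ are within $\delta/4$ of their means. By Hoeffding's inequality, $E'$ fails with probability at most $2M\exp(-n\delta^2/32)$. This is at most $1/8$ when $h_0$ is small, since $M\le n$ and $L=\mathcal O(\log n)$. Thus $\mathbb P_j(E\cap E')\ge1/2$.

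Put $g=\epsilon\delta/4$. On $E'$ we have $W_j-W_{j'}\ge g$ for all $j'\neq j$. By Lemma 8, a scale that touches at most one ladder and misses ladder $j$ loses at least $g$. A scale that touches $k\ge2$ ladders lo at least $k\epsilon\ge kg$. So on $E'$, in every period,

$$\max_{j'}W_{j'}-W_{F_\xi}(w_i)\ \ge\ g\big(\max\{1,k_i\}-\mathbb 1(w_i\text{ touches ladder }j)\big).$$

On $E\cap E'$, the sum over $i\le\tau$ is at least $g(K-H_j)\ge gK/2$, because $M\ge32$. The left side is nonnegative in every period and on every outcome. The expected regret under $\mathbb P_j$ is therefore at least $gK/4$. This is an average of the regrets on the populations $F_\xi$, so one of them satisfies (4).

**Tuning parameters.** For Theorem 4, take $M=\lceil K^{1/7}\rceil$ and $h=M^{-2}$. The conditions on $h$ and $M$ hold for large $K$. Since $M^7\ge K$, the minimum in (2) equals $M^{-2}$. Also $L=\mathcal O(\log K)$, so (4) is the stated bound. The distribution of $U$ does not depend on $\xi$, the class was always revealed, and Lemma 8 provides a 1-Lipschitz optimum. This gives the last sentence of the theorem.

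For Theorem 5, take $h=1/B$ and $M=\lfloor n/3\rfloor$. The minimum in (2) has order $\min\{B^{-2},B/\sqrt K\}$, which equals $B/\sqrt K$ when $K\ge B^6$. Here $L=\mathcal O(\log B)$, and (4) again gives the stated bound. $\square$

### 8.3 Proof of Proposition 7: Pay Bands

**Upper bound.** Let $B$ be the least even integer with $B\ge K^{1/3}$, so that $1/B\le\theta$. For $b=-B/2,\dots,B/2$, define

$$f_b(u)=\frac{\lfloor B\ell_{b/B}(u)\rfloor}B=\frac{\min\{\lfloor Bu\rfloor,\ (b+\lfloor Bu/2\rfloor)_+\}}B .$$

These are capped scales in $\mathcal P_\theta$. As $b$ increases, $Bf_b(u)$ rises from $0$ to $\lfloor Bu\rfloor$ in steps of at most one, so they form an exploration list. Run Algorithm 1 with this list, and with $\mathcal F$ equal to it.

Let $w\in\mathcal P_\theta$ have base pay $x$, and take $b=\min\{B/2,\lceil Bx\rceil+1\}$. At every $u$, either $f_b(u)\ge w(u)$ or $f_b(u)=\lfloor Bu\rfloor/B$. Also $f_b\le w+\theta+2/B$. By Lemma 1 and (1), the regret is at most

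$$5\sqrt{BK\log(B+1)}+6\theta K=\mathcal O\big(\theta K\sqrt{\log K}\big).$$

**Lower bound.** Use Appendix 8.2 with $h=\theta$ and $M=\lfloor n/3\rfloor$, and make two changes. Remove classes $0$ and $n+1$, setting $p=1/n$. Omit the term $M^{-2}$ from (2). The first and third conditions in (3) still hold. The second was used only for Lemma 8(iii), which we now show is unnecessary.

Let $w\in\mathcal P_\theta$ have base pay $x$, and put $x'=x+\frac{13}{32}$. If class $c$ lies on a ladder, then $h\le w(z_c)<\frac18$. Neither truncation in $\ell_x$ is then active, so $\ell_x(z_c)=x'+ch$. It follows that

$$y_c\in\big\{\lfloor x'/h\rfloor-1,\ \lfloor x'/h\rfloor\big\}.$$

Two consecutive integers meet at most one ladder, because $D\ge3$. So every allowed scale touches at most one ladder.

Now $Q=\sum_cd(y_c)\ge0$, so Lemma 8(ii) still holds. Each $W_j$ is also attained in $\mathcal P_\theta$. To see this, take $x'=(jD+1)h$ and interpolate the better wages of ladder $j$ linearly on $[z_1,z_n]$. Use $(\ell_x-h)_+$ below $z_1$ and $\ell_x$ above $z_n$.

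The rest of the proof of (4) is unchanged. Finally, $M$ has order $1/\theta$ and $K\le\theta^{-4}$, so $\epsilon$ has order $(1-\lambda)\theta$. Since $L=\mathcal O(\log K)$, the lower bound follows. $\square$
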